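\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tf}{\tilde f}
\DeclareMathOperator*{\avg}{avg}

\title{Sharp smoothing error of an inertial dynamic algorithm\\
for nonsmooth convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qu and Bian minimize a nonsmooth convex function by running an inertial dynamic on a smoothing function of it. We ask how far the smoothing moves the trajectory. An error of order $\eps$ in the function can change its gradient by order $\eps^{1/2}$, and $\eps^{1/2}$ is the exact worst-case error of the gradient flow. We prove that inertia raises the exponent to $3/4$. For every convex function on $\R^n$, every smoothing function and every bounded time interval, the smoothed trajectory is within $o(\eps^{3/4}|\ln\eps|^{\gamma})$ of the nonsmooth one, for all $\gamma>1/2$ and almost all initial data. The mean square error on suitable compact sets, which exhaust almost all initial data, has no logarithmic factor. The proof rests on a velocity averaging estimate that gains half a derivative although the force may be discontinuous. The rate is stable under perturbations. Finally, examples show that the exponent $3/4$ is optimal, and that the improvement over $1/2$ fails for zero initial velocity and in infinite dimension.
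\end{abstract}

\section{Introduction}
We work in $\R^n$ with the Euclidean scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and consider the problem
\begin{equation}\label{P}
\min_{x\in\R^n}f(x),
\end{equation}
where $f:\R^n\to\R$ is convex and possibly nonsmooth. Qu and Bian \cite{QB} proposed to solve \eqref{P} by an inertial dynamic in which $f$ is replaced by a smoothing function $\tf(\cdot,\mu(t))$ with a decreasing parameter $\mu(t)$. We multiply their parameter by an accuracy level $\eps\in(0,1]$ and study
\begin{equation}\label{DS}
\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\nabla_x\tf\bigl(x(t),\eps\mu(t)\bigr)=0,
\qquad (x(t_0),\dot x(t_0))=z\in\R^{2n},
\end{equation}
where $\alpha>0$ and $t_0>0$. This equation is a computable substitute for the differential inclusion
\begin{equation}\label{DI}
\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\partial f(x(t))\ni0,
\qquad (x(t_0),\dot x(t_0))=z.
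\end{equation}
The definition of a smoothing function, recalled in Section \ref{s2}, keeps the values of $\tf(\cdot,\mu)$ within $O(\mu)$ of those of $f$. It does not say how the approximation is built, and it prescribes no accuracy for the gradient, which is what drives \eqref{DS}. This leads to our question:
\begin{quote}
\emph{For a given smoothing function, how close is the trajectory of \eqref{DS} to that of \eqref{DI}?}
\end{quote}

\subsection{Associated dynamics when $f$ is nonsmooth}
For smooth $f$, \eqref{DI} is the model of Nesterov's method introduced by Su, Boyd and Cand\`es \cite{SBC} and developed in \cite{ACPR}. For nonsmooth $f$, solutions of second-order inclusions were constructed by Schatzman \cite{Sch}, by Attouch, Cabot and Redont \cite{ACR}, and, for the damping $\alpha/t$, by Apidopoulos, Aujol and Dossal \cite{AAD}. These constructions regularize $f$ and extract a convergent subsequence, so they give no rate.

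For first-order dynamics a rate follows from the classical monotonicity argument \cite{Bre}. If $\dot x\in-\partial f(x)$ and $\dot y=-\nabla_x\tf(y,\eps\mu(t))$ start at the same point, and $|\tf(\cdot,\mu)-f|\le\kappa\mu$, then
\begin{equation}\label{first}
\frac{d}{dt}\,\frac12\|x-y\|^2\le2\kappa\eps\mu(t),
\qquad\text{so that}\qquad \|x(t)-y(t)\|=O(\eps^{1/2}).
\end{equation}
This argument does not apply to second-order dynamics. When $\nabla f$ is Lipschitz continuous, Gronwall's lemma can be used instead, and it again gives $\eps^{1/2}$.

In general $\nabla f$ only has locally bounded variation. For such forces the theory of Bouchut \cite{Bou} and Ambrosio \cite{Amb} yields convergence of regularized flows in measure, without a rate. Crippa and De Lellis \cite{CDL} proved quantitative estimates for fields in $W^{1,p}$ with $p>1$. Champagnat and Jabin \cite{CJ} did so for Newton's equation with a force in $H^{3/4}\cap L^\infty$, by integrating the oscillations of the force along trajectories. (Their $3/4$ is a regularity index, not a rate.) Both classes exclude the jump of $\nabla f$ across a kink of $f$.

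\subsection{Smoothing methods and velocity averaging}
Smoothing as a tool for nonsmooth minimization is developed in \cite{Nes,Chen}, and the class of smoothing functions used in \cite{QB} is due to Bian and Chen \cite{BC}. Assuming that $f$ has a minimizer, $\alpha>3$ and $\int_{t_0}^\infty t\mu(t)\,dt<\infty$, Qu and Bian proved that $f(x(t))-\min f=o(t^{-2})$ and that $x(t)$ converges. A discrete counterpart is given in \cite{BW}, and supremum functions are treated in \cite{AMV}. These convergence theorems describe one trajectory as time tends to infinity. To our knowledge, no algebraic rate for the distance between \eqref{DS} and \eqref{DI} has been published for general convex $f$.

Our starting point is that a convex approximation with error $\eps$ can have a gradient error of order $\eps^{1/2}$ on a large set only by oscillating, and a moving trajectory averages out oscillations. In kinetic theory this effect is called velocity averaging. It gains half a derivative for free transport, by Golse, Lions, Perthame and Sentis \cite{GLPS}, and also for smooth forces, see Berthelin and Junca \cite{BJ}. For a force that is merely bounded, the lemma of DiPerna and Lions \cite{DL} gains a quarter of a derivative. We prove that the full half derivative, in the Besov scale, is gained for every convex potential once a small set of initial data is removed. It follows that the smoothing error has exponent $3/4$ for almost all initial data, and we show that this exponent is optimal.

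The rest of the paper proceeds as follows. Section \ref{s2} contains auxiliary results and constructs the sets of initial data on which we work. In Section \ref{s3} we prove the averaging estimate and the main result, Theorem \ref{main}. Section \ref{s4} adds a perturbation to \eqref{DS}. Section \ref{s5} gives three examples on the sharpness of the theorem.

\section{Preliminaries}\label{s2}
We fix $T>t_0$ and measure curves in the norm
\[
\|x\|_T:=\max_{[t_0,T]}\|x(t)\|+\|\dot x\|_{L^2(t_0,T)}.
\]
We write $B(x,\rho)$ for a closed ball, $\avg_E$ for the mean over a set $E$ with respect to Lebesgue measure, and $\mathbf e_i$ for the coordinate vectors. Unless stated otherwise, $C$ denotes constants that depend only on $f,n,\alpha,t_0,T$ and on the numbers $\kappa\bar\mu$ and $A$ introduced below.

\subsection{Smooth approximation}
We use the definition of \cite{BC,QB}. Only a bounded range $(0,\bar\mu]$ of the parameter is relevant.

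\begin{definition}\label{def}
A function $\tf:\R^n\times(0,\bar\mu]\to\R$ is a \emph{smoothing function} of $f$ if there are $\kappa,L>0$ such that:
\begin{enumerate}
\item[(i)] $\tf(\cdot,\mu)$ is convex and differentiable, and its gradient is $L/\mu$-Lipschitz;
\item[(ii)] $\tf(x,\cdot)$ is continuously differentiable with $|\partial_\mu\tf|\le\kappa$, and $\nabla_x\tf(x,\cdot)$ is continuous;
\item[(iii)] $\tf(y,\mu)\to f(x)$ as $y\to x$ and $\mu\downarrow0$.
\end{enumerate}
\end{definition}

We put $\tf(\cdot,0)=f$. Then
\begin{equation}\label{kappa}
|\tf(x,\mu_1)-\tf(x,\mu_2)|\le\kappa|\mu_1-\mu_2|,\qquad x\in\R^n,\quad \mu_1,\mu_2\in[0,\bar\mu].
\end{equation}
In particular, the convex functions $\tf(\cdot,\mu)$ are uniformly bounded, and hence uniformly Lipschitz, on each ball. The schedule $\mu:[t_0,\infty)\to(0,\bar\mu]$ is continuously differentiable and nonincreasing, and it may be constant. By the Cauchy--Lipschitz theorem, as in \cite[Proposition 2.1]{QB}, problem \eqref{DS} has a unique global solution, which we denote by $x^\eps_z$. A solution of \eqref{DI} is a curve in $W^{2,\infty}(t_0,T)$ that has the given initial data and satisfies the inclusion almost everywhere.

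It is convenient to remove the damping. Let
\[
s=\int_{t_0}^t(t_0/\tau)^\alpha\,d\tau\in[0,S],\qquad b(s)=(t/t_0)^{2\alpha}\in[1,\bar b],
\]
where $S$ and $\bar b$ are the values at $t=T$. We regard $x$ and $\mu$ as functions of $s$ and denote $d/ds$ by a prime. Then $x'=(t/t_0)^\alpha\dot x$, and \eqref{DS} and \eqref{DI} become
\begin{equation}\label{N}
x''+b\,\nabla_x\tf(x,\eps\mu)=0\qquad\text{and}\qquad x''+b\,\partial f(x)\ni0,
\end{equation}
with $(x(0),x'(0))=z$. The norm $\|x\|_T$ is equivalent to $\max\|x\|+\|x'\|_{L^2(0,S)}$.

\subsection{Preliminary results}
Let $\zeta(y)=c\exp\bigl(-1/(16-\|y\|^2)\bigr)$ for $\|y\|<4$ and $\zeta(y)=0$ otherwise, with $\int\zeta=1$. Put $\zeta_\rho=\rho^{-n}\zeta(\cdot/\rho)$ and
\[
m_\rho\varphi:=\varphi*\Delta\zeta_\rho.
\]
The operator $m_\rho$ is linear, and $m_\rho\varphi\ge0$ if $\varphi$ is convex. We will use both facts.

\begin{lemma}\label{osc}
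There is $c_n>0$, depending only on $n$, with the following property. If $\varphi:\R^n\to\R$ is convex, $\|x-y\|\le\rho$, $p\in\partial\varphi(x)$ and $q\in\partial\varphi(y)$, then
\[
\|p-q\|\le c_n\,\rho\,m_\rho\varphi(x).
\]
\end{lemma}
\begin{proof}
After translating, rescaling and subtracting an affine function, we may assume that $x=0$, $\rho=1$, $p=0$ and $\varphi\ge\varphi(0)=0$. The subgradient inequality at $y$ gives $\|q\|\le\max_{B(0,2)}\varphi$. By Jensen's inequality on unit balls, this maximum is at most a dimensional multiple of $\int_{B(0,3)}\varphi$. Since $\langle\nabla\varphi(w),w\rangle\ge\varphi(w)\ge0$ almost everywhere,
\[
m_1\varphi(0)=-\int\langle\nabla\varphi,\nabla\zeta\rangle
=\int_{\|w\|<4}\frac{2\zeta(w)}{(16-\|w\|^2)^2}\langle\nabla\varphi(w),w\rangle\,dw
\ge c'\int_{B(0,3)}\varphi
\]
with a dimensional constant $c'>0$.
\end{proof}

The next lemma takes the place of Gronwall's inequality.

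\begin{lemma}\label{gron}
Let $\delta,u:[0,S]\to\R^n$ be absolutely continuous, with $\delta'=u+Y$ for some $Y\in L^1(0,S)$. Suppose that, for some $K>0$ and $Z\ge0$,
\[
\int_{\{s:\,\|\delta(s)\|\le\rho\}}\|u'(s)\|\,ds\le K\rho+Z
\qquad\text{for all }\rho=2^i,\ i\in\mathbb Z.
\]
Then there is $C$, depending only on $K$ and $S$, such that for every $s_0\in[0,S]$
\[
\max_{[0,S]}\bigl(\|\delta\|+\|u\|\bigr)\le C\bigl(\|\delta(s_0)\|+\|u(s_0)\|+Z+\|Y\|_{L^1}\bigr).
\]
\end{lemma}
\begin{proof}
Let $I\ni s_0$ be an interval of length $h\le1/(4K)$, and let $d=\max_I\|\delta\|$. Use the hypothesis with $\rho\in[d,2d]$, or with $\rho\to0$ if $d=0$. It gives $\max_I\|u\|\le\|u(s_0)\|+2Kd+Z$. Therefore
\[
d\le\|\delta(s_0)\|+\|Y\|_{L^1}+h\bigl(\|u(s_0)\|+Z\bigr)+d/2.
\]
This proves the estimate on $I$. Repeating it on adjacent intervals covers $[0,S]$ in a number of steps bounded in terms of $KS$.
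\end{proof}

\begin{lemma}\label{apriori}
For every $A>0$ there is $R>0$ such that $\|x\|+\|x'\|\le R$ on $[0,S]$ whenever $\|z\|\le A$ and $x$ is one of the following:
\begin{enumerate}
\item[(a)] a solution of \eqref{DI}, for $f$ or for $f*\zeta_\rho$ with $0<\rho\le1$;
\item[(b)] a solution of \eqref{DS}, possibly with a right-hand side $g$ satisfying $\int_{t_0}^T\|g\|\,dt\le1$.
\end{enumerate}
Moreover, let $x_k$ solve \eqref{DI} for $f$, or for $f*\zeta_{1/k}$, with bounded initial data. Then a subsequence converges in $C^1$ to a solution of the inclusion for $f$.
\end{lemma}
\begin{proof}
In case (b) we use the energy $W=\frac12\|\dot x\|^2+\tf(x,\eps\mu)+\kappa\eps\mu$ of \cite{QB}, which satisfies $\dot W\le\|g\|\|\dot x\|$. In case (a) the sum $W$ of the kinetic and potential energies is nonincreasing, by the chain rule for convex functions. In both cases
\[
W\ge\tfrac12\|\dot x\|^2+f(x)\ge\tfrac12\|\dot x\|^2-C(1+\|x\|).
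\]
Hence $V=\max\|\dot x\|$ satisfies $V^2\le C(1+V)$, which proves the bound.

For the last assertion, $x_k''$ is bounded in $L^\infty$. A subsequence therefore converges in $C^1$, with weak-$*$ convergence of the second derivatives. The subgradient inequality, integrated against a nonnegative function of $s$, passes to the limit.
\end{proof}

\subsection{Existence and uniqueness of the limit trajectory}
Lemma \ref{apriori} gives a solution of \eqref{DI} for every $z$. We need solutions that meet only a finite amount of curvature of $f$, uniformly over all scales.

\begin{definition}
For $A>0$, let $G_A$ be the set of $z\in\R^{2n}$ with $\|z\|\le A$ for which \eqref{DI} has a solution $x$ such that
\begin{equation}\label{reg}
\int_0^S m_\rho f(x(s))\,ds\le A\qquad\text{for all }\rho\in(0,1].
\end{equation}
\end{definition}

The sets $G_A$ increase with $A$ and are compact by Lemma \ref{apriori}. They do not depend on the smoothing function or on the schedule. The following proof uses maximal functions along the flow, in the spirit of \cite{CDL}. Estimates that involve only one of two trajectories, as Lemma \ref{osc} does, were used for Sobolev fields in \cite{CC,BCD}.

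\begin{proposition}\label{full}
Almost every $z\in\R^{2n}$ belongs to $\bigcup_{A>0}G_A$.
\end{proposition}
\begin{proof}
Fix a ball $B_0$ of initial data, and let $R$ be given by Lemma \ref{apriori}. For large $\ell_0$, the convex $\ell_0$-Lipschitz function $\inf_y\{f(y)+\ell_0\|\cdot-y\|\}$ agrees with $f$ on $B(0,R+5)$. We may therefore assume that $f$ is globally Lipschitz.

Let $\varphi=f*\zeta_{1/k}$. The flow of $x''+b\nabla\varphi(x)=0$ preserves Lebesgue measure on $\R^{2n}$. Divide $[0,S]$ into $N$ intervals of length $h=S/N\le1$. The constants in this proof may depend on $B_0$, but not on $k$ or $N$.

\textbf{Step 1: passing from one scale to the next.}
Let $I=[s_0,s_0+h]$ be one of the intervals, and let $(X_s(w),V_s(w))$ be the state at time $s$ of the trajectory with state $w$ at time $s_0$. Let $B_h(w,\rho)$ denote the balls of the norm $\max\{\|x\|,h\|v\|\}$ on $\R^{2n}$. Fix a state $w$ reached from $B_0$ at time $s_0$, and put
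\[
q(\rho)=h\int_I m_\rho\varphi(X_s(w))\,ds,\qquad
\Theta(\bar w)=\int_I\Delta\varphi(X_s(\bar w))\,ds,\qquad
\theta=\frac1{2c_n\bar b}.
\]
We claim that
\begin{equation}\label{scale}
q(32\rho)\le\theta\quad\Longrightarrow\quad q(\rho)\le C_0\,h\avg_{B_h(w,32\rho)}\Theta.
\end{equation}
Fix $s\in I$ and take a second trajectory whose state at time $s$ lies in the ball $B_s:=B_h\bigl((X_s(w),V_s(w)),4\rho\bigr)$. Follow the difference $\delta$ of the two trajectories backwards from $s$. As long as $\|\delta\|\le32\rho$, Lemma \ref{osc} gives
\[
h\|\delta'\|\le4\rho+32c_n\bar b\,\rho\,q(32\rho)\le20\rho,
\qquad\text{and hence}\qquad\|\delta\|\le24\rho.
\]
These bounds therefore persist down to $s_0$, and the preimage of $B_s$ at time $s_0$ lies in $B_h(w,32\rho)$. Since $\Delta\varphi\ge0$ and the flow preserves measure,
\[
m_\rho\varphi(X_s(w))\le C\avg_{(x,v)\in B_s}\Delta\varphi(x)
\le 8^{2n}C\avg_{\bar w\in B_h(w,32\rho)}\Delta\varphi(X_s(\bar w)).
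\]
Integration over $I$ proves \eqref{scale}.

\textbf{Step 2: all scales.}
We have $m_\rho\varphi\le C/\rho$, so $q(\rho)\le\theta$ for $\rho\ge C_1h^2$. For $\rho<C_1h^2$, the balls $B_h(w,32\rho)$ lie in a fixed Euclidean ball $B_1$. The flow maps $B_1$ into a fixed ball, and by the divergence theorem the integral of $\Delta\varphi$ over a fixed ball is bounded. Thus $\int_{B_1}\Theta\le Ch$.

The weak Hardy--Littlewood inequality holds with the same constant for the balls of any norm. Hence, for $w$ outside a set of measure at most $Ch^2$, the last expression in \eqref{scale} is at most $\theta$ for every $\rho<C_1h^2$. For such $w$, downward induction on the scale gives $q(\rho)\le\theta$ for all $\rho>0$.

We sum over the $N$ intervals and use the preservation of measure once more. Outside a subset of $B_0$ of measure at most $C/N$, the trajectory $x$ of $\varphi$ satisfies
\[
\int_0^Sm_\rho\varphi(x(s))\,ds\le\theta N^2/S\qquad\text{for all }\rho>0.
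\]

\textbf{Step 3: the limit $k\to\infty$.}
By Fatou's lemma, all $z\in B_0$ outside a set of measure at most $C/N$ have this property for infinitely many $k$. For fixed $\rho$, the functions $m_\rho(f*\zeta_{1/k})$ converge uniformly to $m_\rho f$. By Lemma \ref{apriori}, each such $z$ belongs to $G_A$ for large $A$. Letting $N\to\infty$ completes the proof.
\end{proof}

From now on we fix $A$ and write $G=G_A$. We take $R$ from Lemma \ref{apriori}, and let $\ell>0$ be a common Lipschitz constant of the functions $\tf(\cdot,\mu)$, $0\le\mu\le\bar\mu$, on $B(0,R+7)$. For $z\in G$, let $x_z$ be a solution satisfying \eqref{reg}, and define
\[
a_z(s,\rho)=\begin{cases}c_n\bar b\,m_\rho f(x_z(s)),&0<\rho\le1,\\ 2\bar b\ell,&\rho>1,\end{cases}
\qquad K=\max\{c_n\bar bA,\ 2\bar b\ell S\}.
\]
Let $y$ be any solution of \eqref{DI} with initial data of norm at most $A$. By Lemma \ref{osc}, for every $\rho>0$,
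\begin{equation}\label{pair}
\|x_z''-y''\|\le\rho\,a_z(\cdot,\rho)\ \text{ a.e. on }\{\|x_z-y\|\le\rho\},
\qquad\int_0^Sa_z(s,\rho)\,ds\le K.
\end{equation}
Apply Lemma \ref{gron} with $\delta=x_z-y$, $u=\delta'$, $Y=0$ and $Z=0$. It shows that $x_z$ is the only solution with data $z$, and that the maps $\Phi_s(z)=(x_z(s),x_z'(s))$ are bi-Lipschitz on $G$, uniformly in $s$. Since the velocities are bounded, it follows that for nonnegative Borel functions $H$ on $\R^{2n}$ and $F$ on $\R^n$,
\begin{equation}\label{push}
\int_GH(\Phi_s(z))\,dz\le C\int_{\Phi_s(G)}H,
\qquad\int_GF(x_z(s))\,dz\le C\int_{\R^n}F.
\end{equation}

\section{Convergence of dynamic algorithm \eqref{DS} as the smoothing vanishes}\label{s3}
We first show that oscillating functions have small integrals along the curves $x_z$. We then apply this to the smoothing error and deduce the rate.

\subsection{Averaging property}
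Fourier transforms and convolutions act on the space variable only.

\begin{proposition}\label{aver}
Let $\lambda\ge1$ and $F\in L^2((0,S)\times\R^n)$. Suppose that $\widehat F(s,\cdot)$ is supported in $\{\lambda/2\le\|\xi\|\le2\lambda\}$ for almost every $s$. Then
\begin{equation}\label{av}
\Bigl\|\int_0^SF(s,x_z(s))\,ds\Bigr\|_{L^2(G,dz)}\le C\lambda^{-1/2}\|F\|_{L^2}.
\end{equation}
Without the support condition, \eqref{av} holds with $\lambda=1$.
\end{proposition}

The idea is to compare trajectories in pairs. Two trajectories interact only while they are close, and by \eqref{pair} their relative motion is then almost uniform, however rough each of them is.

\begin{proof}
The last assertion follows from \eqref{push} and the Cauchy--Schwarz inequality. To prove \eqref{av}, we may take $F$ real. Put $r=1/\lambda$.

\textbf{Step 1: reduction to a kernel estimate.}
Divide $[0,S]$ into a fixed number of intervals of equal length $h$, with
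\begin{equation}\label{h}
hK\le\frac1{32\sqrt n}.
\end{equation}
It suffices to treat the integral over one such interval $I=[s_0,s_0+h]$. By \eqref{push}, we may label the trajectories by their state $w=(y,p)\in\Phi_{s_0}(G)$ at time $s_0$ and integrate with respect to $w$. We write $x_w$ and $a_w$ accordingly. We restrict $x_w$ to $I$ and extend it with constant velocity on both sides to a $C^1$ curve on $J=[s_0-h,s_0+2h]$. We put $a_w=0$ outside $I$, so that \eqref{pair} holds on $J$ for any two of these curves. Fix a smooth function $\chi\ge0$, compactly supported in the interior of $J$, with $\chi=1$ on $I$.

Split $\widehat F$ into $n$ pieces according to which of $|\xi_1|,\dots,|\xi_n|$ is largest. It suffices to treat one piece, so we assume that $|\xi_1|\ge\|\xi\|/\sqrt n$ on the support of $\widehat F$. Choose a real even Schwartz function $\psi$ such that $\widehat\psi=1$ on $\{1/2\le\|\xi\|\le2,\ |\xi_1|\ge\|\xi\|/\sqrt n\}$ and $\widehat\psi$ is supported in
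\[
\Gamma=\bigl\{1/4\le\|\xi\|\le4,\ |\xi_1|\ge\|\xi\|/(2\sqrt n)\bigr\}.
\]
Then $F=F*\psi_r$, where $\psi_r=r^{-n}\psi(\cdot/r)$. Put $\Psi=\psi*\psi$.

Now freeze the velocity components $p_2,\dots,p_n$, and let $\Sigma$ be the corresponding slice of $\Phi_{s_0}(G)$, with the measure $dw=dy\,dp_1$. The frozen components range over a bounded set, so a uniform estimate in $L^2(\Sigma)$ is enough. For real $\nu\in L^2(\Sigma)$ we have
\[
\int_\Sigma\nu(w)\int_IF(s,x_w(s))\,ds\,dw=\int_I\int_{\R^n}F\varrho\,dx\,ds,
\qquad\varrho(s,x):=\int_\Sigma\nu(w)\,\psi_r(x_w(s)-x)\,dw,
\]
and
\begin{gather*}
\|\varrho\|^2_{L^2(I\times\R^n)}\le\int_J\chi(s)\|\varrho(s,\cdot)\|_{L^2}^2\,ds
=\iint_{\Sigma\times\Sigma}\nu(w)\nu(\bar w)\,k(w,\bar w)\,dw\,d\bar w,\\
k(w,\bar w):=r^{-n}\int_J\chi(s)\,\Psi\Bigl(\frac{x_w(s)-x_{\bar w}(s)}r\Bigr)ds.
\end{gather*}
The kernel $k$ is symmetric. By Schur's test and duality, it remains to prove that
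\begin{equation}\label{schur}
\sup_{w\in\Sigma}\int_\Sigma|k(w,\bar w)|\,d\bar w\le Cr.
\end{equation}

\textbf{Step 2: the relative motion.}
Let $w=(y,p)$ and $\bar w=(\bar y,\bar p)$ belong to $\Sigma$. Put
\[
\delta=x_w-x_{\bar w},\qquad\sigma=p_1-\bar p_1,\qquad d=\min_J\|\delta\|,
\]
so that $\delta'(s_0)=\sigma\mathbf e_1$. By \eqref{pair}, $\int_J\|\delta''\|\le K\max_J\|\delta\|$. Hence
\[
\max_J\|\delta\|\le d+3h|\sigma|+3hK\max_J\|\delta\|.
\]
Since $3hK\le1/2$, we obtain
\begin{equation}\label{geo}
\max_J\|\delta\|\le2d+6h|\sigma|,\qquad
\max_J\|\delta'-\sigma\mathbf e_1\|\le2Kd+6hK|\sigma|.
\end{equation}
For two points of $\Sigma$ with the same velocity, the first inequality says that their positions at time $s_0$ are at most twice as far apart as at any other time in $J$. Therefore, for fixed $w$, $\bar p_1$ and $s\in J$,
\begin{equation}\label{count}
\text{the set of $\bar y$ with $\bar w\in\Sigma$ and $\|\delta(s)\|\le\rho$ has measure at most $C\rho^n$,}
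\end{equation}
because its diameter is at most $4\rho$.

\textbf{Step 3: cancellation.}
We claim that
\begin{equation}\label{kernel}
|k(w,\bar w)|\le C\min\Bigl\{1,\frac{r^2}{\sigma^2}\Bigr\}
\int_J\Bigl(1+\frac{\|\delta''\|}r\Bigr)\,r^{-n}\Bigl(1+\frac{\|\delta\|}r\Bigr)^{-n-3}ds.
\end{equation}
If $|\sigma|\le r$ or $d>h|\sigma|$, this follows from $|\Psi(x)|\le C(1+\|x\|)^{-n-5}$. Suppose then that $|\sigma|>r$ and $d\le h|\sigma|$. By \eqref{h} and \eqref{geo}, $\delta'$ stays in the ball
\[
\mathcal V=B\bigl(\sigma\mathbf e_1,\ |\sigma|/(4\sqrt n)\bigr).
\]
For $v\in\mathcal V$ and $\xi\in\Gamma$ we have $|\langle\xi,v\rangle|\ge|\sigma|/(16\sqrt n)$. We may thus define $\Psi_j(\cdot,v)$, for $j=0,1,2$, as the function with Fourier transform $\widehat\Psi(\xi)\,(\mathrm i\langle\xi,v\rangle)^{-j}$. Then $\Psi_0=\Psi$ and $\langle v,\nabla_x\Psi_j\rangle=\Psi_{j-1}$. These Fourier transforms are smooth, supported in $\Gamma$ and homogeneous of degree $-j$ in $v$, and $v/\sigma$ ranges over a fixed compact set. Hence
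\begin{equation}\label{symb}
|\Psi_j(x,v)|+|\sigma|\,\|\nabla_v\Psi_j(x,v)\|\le C|\sigma|^{-j}(1+\|x\|)^{-n-3},\qquad v\in\mathcal V.
\end{equation}
Define
\[
P_j(s)=r^{j-n}\,\Psi_j(\delta/r,\delta'),\qquad
R_j(s)=r^{j-n}\bigl\langle\nabla_v\Psi_j(\delta/r,\delta'),\delta''\bigr\rangle.
\]
For $j=1,2$ the function $P_j$ is Lipschitz, and $P_j'=P_{j-1}+R_j$ almost everywhere. Two integrations by parts give
\[
k(w,\bar w)=\int_J\chi P_0\,ds=\int_J\bigl(\chi''P_2+\chi'R_2-\chi R_1\bigr)ds.
\]
Together with \eqref{symb} and $r<|\sigma|$, this proves \eqref{kernel}. Note that $\delta''$ has not been differentiated.

\textbf{Step 4: summation.}
By \eqref{pair}, the integral in \eqref{kernel} is at most
\[
C\sum_{j\ge0}2^{-j(n+3)}r^{-n}\int_J\bigl(1+2^ja_w(s,2^jr)\bigr)\,\mathbf 1_{\{\|\delta(s)\|\le2^jr\}}\,ds.
\]
The function $a_w$ does not depend on $\bar w$. By \eqref{count} and \eqref{pair}, the integral of the last expression with respect to $\bar y$ is at most $C\sum_j2^{-3j}(3h+2^jK)\le C$. Consequently
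\[
\int_\Sigma|k(w,\bar w)|\,d\bar w\le C\int_\R\min\{1,r^2/\sigma^2\}\,d\sigma\le Cr,
\]
which is \eqref{schur}.
\end{proof}

\subsection{The smoothing error along the limit trajectory}
For $\eps\in[0,1]$, let
\[
E_\eps(s,x)=b(s)\bigl(\tf(x,\eps\mu(s))-f(x)\bigr).
\]
For $z\in G$ and $\eps>0$, we define the accumulated error in the force, and the accumulated error in the curvature at scale $2^{-i}$, by
\begin{align*}
Y_\eps(z,s)&=\int_0^s\Bigl(b(\tau)\nabla_x\tf\bigl(x_z(\tau),\eps\mu(\tau)\bigr)+x_z''(\tau)\Bigr)d\tau,\\
Z_{\eps,i}(z)&=2^{-i}\int_0^S(m_{2^{-i}}E_\eps)(\tau,x_z(\tau))\,d\tau,\qquad i=0,1,2,\dots
\end{align*}
By \eqref{push}, for almost every $z\in G$ the function $f$ is differentiable at $x_z(\tau)$ for almost every $\tau$. For these $z$,
\[
Y_\eps(z,s)=\int_0^s\nabla_xE_\eps(\tau,x_z(\tau))\,d\tau.
\]
Put $\Xi_\eps(z)=\bigl(Y_\eps(z,\cdot),(Z_{\eps,i}(z))_{i\ge0}\bigr)$ and $\Xi_0=0$. We measure $\Xi_\eps(z)$ in the norm of the Hilbert space $\mathbb H=L^2(0,S;\R^n)\times\ell^2$, and set
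\[
M_\eps(z)=\sup_{0<\eta\le\eps}\|\Xi_\eta(z)\|_{\mathbb H}\in[0,\infty].
\]

\begin{proposition}\label{err}
For all $\eps\in(0,1]$ we have $\|M_\eps\|_{L^2(G)}\le C\eps^{3/4}$. Moreover, for almost every $z\in G$ and every $\gamma>1/2$,
\[
M_\eps(z)=o\bigl(\eps^{3/4}|\ln\eps|^\gamma\bigr)\qquad(\eps\downarrow0).
\]
\end{proposition}
\begin{proof}
\textbf{Step 1: the frequencies of the error.}
Let $\eps_1,\eps_2\in[0,1]$ be distinct, and put $\eta=|\eps_1-\eps_2|$. Choose a smooth cutoff $\phi\ge0$ that equals $1$ on $B(0,R+5)$ and is supported in $B(0,R+6)$. Let $U=\phi\,(E_{\eps_1}-E_{\eps_2})$. By \eqref{kappa}, $|U|\le C\eta$.

For each of the two convex functions $\varphi=\tf(\cdot,\eps_1\mu(s))$ and $\varphi=\tf(\cdot,\eps_2\mu(s))$, the measure $\Delta\varphi$ is nonnegative, and $\int\phi\,d\Delta\varphi=\int\varphi\,\Delta\phi\le C$. Hence $\Delta U(s,\cdot)$ is a measure of total variation at most $C$. Integrating by parts, after mollification, gives
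\[
\int\|\nabla_xU(s,x)\|^2dx\le C\sup|U|\le C\eta.
\]
Let $U=\sum_{j\ge0}U_j$, where $\widehat U_0$ is the restriction of $\widehat U$ to $\|\xi\|\le1$, and $\widehat U_j$ is its restriction to $2^{j-1}<\|\xi\|\le2^j$ for $j\ge1$. The two bounds on $U$ give $\|U_j\|_{L^2}\le C\min\{\eta,2^{-j}\eta^{1/2}\}$. Splitting the following sum at $2^j=\eta^{-1/2}$, we find
\begin{equation}\label{besov}
\sum_{j\ge0}2^{j/2}\|U_j\|_{L^2}\le C\eta^{3/4}.
\end{equation}

\textbf{Step 2: increments of $\Xi$.}
The cutoff $\phi$ does not affect $\Xi_{\eps_1}-\Xi_{\eps_2}$. For each $s$, apply Proposition \ref{aver} to the components of $\mathbf 1_{[0,s]}\nabla_xU_j$ and sum over $j$. The summation is justified by the last assertion of that proposition. We get
\[
\|Y_{\eps_1}(\cdot,s)-Y_{\eps_2}(\cdot,s)\|_{L^2(G)}\le C\sum_j2^{j/2}\|U_j\|_{L^2}.
\]
The operator $2^{-i}m_{2^{-i}}$ has the multiplier $-2^{-i}\|\xi\|^2\,\widehat\zeta(2^{-i}\xi)$, whose modulus is at most $C2^j2^{-|i-j|}$ on the support of $\widehat U_j$. In the same way, therefore,
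\[
\sum_{i\ge0}\|Z_{\eps_1,i}-Z_{\eps_2,i}\|_{L^2(G)}
\le C\sum_{i,j}2^{-|i-j|}2^{j/2}\|U_j\|_{L^2}\le C\sum_j2^{j/2}\|U_j\|_{L^2}.
\]
By \eqref{besov},
\begin{equation}\label{holder}
\|\Xi_{\eps_1}-\Xi_{\eps_2}\|_{L^2(G;\mathbb H)}\le C|\eps_1-\eps_2|^{3/4}.
\end{equation}

\textbf{Step 3: the supremum over the parameter.}
Because $3/4>1/2$, Kolmogorov's chaining argument applies to \eqref{holder}. Each $Y_\eta(z,s)$ and each $Z_{\eta,i}(z)$ is continuous in $\eta>0$. By Fatou's lemma, the supremum defining $M_\eps(z)$ may thus be taken over the dyadic multiples $\eta=l2^{-j}\eps$. For such $\eta$, the vector $\Xi_\eta$ is a sum of increments between neighboring dyadic points, with at most one increment from each level. Hence
\[
M_\eps\le\sum_{j\ge0}\Bigl(\sum_{l=1}^{2^j}\bigl\|\Xi_{l2^{-j}\eps}-\Xi_{(l-1)2^{-j}\eps}\bigr\|_{\mathbb H}^2\Bigr)^{1/2},
\]
and \eqref{holder} gives $\|M_\eps\|_{L^2(G)}\le C\sum_j2^{j/2}(2^{-j}\eps)^{3/4}\le C\eps^{3/4}$.

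Finally, for $\gamma>1/2$ the series $\sum_{j\ge1}j^{-2\gamma}2^{3j/2}M_{2^{-j}}(z)^2$ has a finite integral over $G$, so its terms tend to zero for almost every $z$. Since $M_\eps$ is nondecreasing in $\eps$ and it suffices to consider rational $\gamma$, the second assertion follows.
\end{proof}

\subsection{Convergence rate of the trajectories}
When \eqref{DI} has a unique solution $x_z$, we define the smoothing error at level $\eps$ by
\[
D(\eps,z)=\sup_{0<\eta\le\eps}\|x_z^\eta-x_z\|_T.
\]

\begin{theorem}\label{main}
Let $f:\R^n\to\R$ be convex, let $\tf$ be any smoothing function of $f$, and let $\alpha>0$ and $T>t_0$.
\begin{enumerate}
\item[(i)] The compact sets $G_A$ exhaust $\R^{2n}$ up to a null set, and
\[
\Bigl(\int_{G_A}D(\eps,z)^2\,dz\Bigr)^{1/2}\le C\eps^{3/4},\qquad0<\eps\le1.
\]
The constant depends on the smoothing function and the schedule only through $\kappa\bar\mu$.
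\item[(ii)] For almost every $z\in\R^{2n}$ and every $\gamma>1/2$,
\[
\|x_z^\eps-x_z\|_T=o\bigl(\eps^{3/4}|\ln\eps|^\gamma\bigr)\qquad(\eps\downarrow0).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $z\in G=G_A$ with $M_\eps(z)<\infty$, and let $0<\eta\le\eps$. Put $\delta=x_z^\eta-x_z$ and $u=\delta'+Y_\eta(z,\cdot)$. Then $\delta(0)=u(0)=0$, and by \eqref{N}
\begin{equation}\label{uprime}
u'=-b\,\bigl(\nabla_x\tf(x_z+\delta,\eta\mu)-\nabla_x\tf(x_z,\eta\mu)\bigr).
\end{equation}
Let $\rho=2^{-i}\le1$. At times when $\|\delta(s)\|\le\rho$, Lemma \ref{osc} applied to $\tf(\cdot,\eta\mu(s))$ gives
\[
\|u'(s)\|\le c_n\rho\,\Bigl(b(s)\,m_\rho f(x_z(s))+(m_\rho E_\eta)(s,x_z(s))\Bigr).
\]
The right-hand side is nonnegative at all times, because $\tf(\cdot,\eta\mu(s))$ is convex. We may therefore integrate it over the whole of $[0,S]$, which keeps the cancellation in its second term:
\begin{equation}\label{ubound}
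\int_{\{\|\delta\|\le\rho\}}\|u'\|\,ds\le c_n\bar bA\rho+c_nZ_{\eta,i}(z)\le K\rho+c_nM_\eps(z).
\end{equation}
For $\rho>1$ the final bound also holds, since $\|u'\|\le2\bar b\ell$. Lemma \ref{gron} now yields $\max(\|\delta\|+\|u\|)\le CM_\eps(z)$. As $\delta'=u-Y_\eta$, we conclude that
\[
D(\eps,z)\le CM_\eps(z).
\]
Both assertions follow from Propositions \ref{full} and \ref{err}.
\end{proof}

\begin{remark}
The whole half derivative in Proposition \ref{aver} is needed. A gain of a quarter would replace $2^{j/2}$ by $2^{3j/4}$ in \eqref{besov}, and would give only the exponent $5/8$.
\end{remark}

\begin{remark}
Particular smoothing functions can do better than the class as a whole. Suppose that $\nabla_x\tf(x,\mu)$ lies in the closed convex hull of $\partial f(B(x,c\mu))$ for a constant $c$. This holds for the Moreau envelope of a Lipschitz convex function and for its mollification $f*\zeta_\mu$. By Lemma \ref{osc}, $\delta=x_z^\eps-x_z$ then satisfies $\int_{\{\|\delta\|\le\rho\}}\|\delta''\|\le K(\rho+c\bar\mu\eps)$. Lemma \ref{gron} gives an error $O(\eps)$ on $G_A$.
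\end{remark}

\section{Convergence of \eqref{DS} under perturbations}\label{s4}
As in \cite{QB}, we add an integrable perturbation $g$. We also allow an error in the initial data:
\begin{equation}\label{DP}
\ddot y(t)+\frac\alpha t\dot y(t)+\nabla_x\tf\bigl(y(t),\eps\mu(t)\bigr)=g(t),
\qquad(y(t_0),\dot y(t_0))=\bar z.
\end{equation}
The Lipschitz constant of the force may be of order $1/\eps$. Nevertheless, the constant in the following estimate does not depend on $\eps$.

\begin{theorem}\label{pert}
Let $z\in G_A$, $\|\bar z\|\le A$ and $\int_{t_0}^T\|g\|\,dt\le1$. Put $\bar g(t)=\int_{t_0}^t(\tau/t_0)^\alpha g(\tau)\,d\tau$. Then the solution of \eqref{DP} satisfies
\[
\|y-x_z\|_T\le C\bigl(M_\eps(z)+\|\bar z-z\|+\|\bar g\|_{L^2(t_0,T)}\bigr).
\]
In particular, the rate in Theorem \ref{main}(ii) holds for the solutions of \eqref{DP} whenever $\bar z$ and $g$ depend on $\eps$ in such a way that $\|\bar z-z\|+\int_{t_0}^T\|g\|\,dt=O(\eps^{3/4})$.
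\end{theorem}
\begin{proof}
In the variable $s$, equation \eqref{DP} reads $y''+b\nabla_x\tf(y,\eps\mu)=\bar g'$. Put $\delta=y-x_z$ and $u=\delta'+Y_\eps(z,\cdot)-\bar g$. Then $(\delta(0),u(0))=\bar z-z$, and \eqref{uprime} holds with $\eta=\eps$. By Lemma \ref{apriori}, $y$ stays in $B(0,R)$, so the final bound in \eqref{ubound} holds at all dyadic scales. Lemma \ref{gron} with $Y=\bar g-Y_\eps$ gives the estimate. The last assertion follows from Propositions \ref{full} and \ref{err}, with $A>\|z\|$.
\end{proof}

\section{Examples}\label{s5}
The three examples of this section come from one construction, on $\R^n$ or on $\ell^2$. The parameters $\alpha,t_0,T$ and the schedule are arbitrary. Let
\[
f(x)=\frac{\omega^2}2\|x\|^2,\qquad\omega=\frac{4\pi}S.
\]
Choose $\beta\in C_c^\infty(0,\infty)$ with $0\le\beta\le1$ that equals $1$ at all values taken by the schedule on $[t_0,T]$. Put $\lambda_k=Q^k$ and $\eps_k=\lambda_k^{-2}$, where $Q$ is a multiple of $4$ so large that the functions $\beta(\cdot/\eps_k)$ have disjoint supports. Given smooth functions $\vartheta_k$ whose first and second derivatives are bounded uniformly in $k$, define
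\begin{equation}\label{ripple}
\tf(x,\mu)=f(x)+c\sum_{k\ge1}\beta(\mu/\eps_k)\,\eps_k\sin\bigl(\lambda_k\vartheta_k(x)\bigr).
\end{equation}
We fix $c>0$ so small that the Hessian of the added term has norm at most $\omega^2$. Then $\tf(\cdot,\mu)$ is convex, its gradient is $2\omega^2$-Lipschitz, and $|\partial_\mu\tf|\le c\max|\beta'|$. So $\tf$ is a smoothing function of $f$.

Ripples of height $\mu$ and wavelength $\sqrt\mu$ arise naturally when a curved function is approximated by tangent planes. For example, the log-sum-exp of equally spaced tangents to $x^2/2$ is
\[
\mu\ln\sum_{j\in\mathbb Z}\exp\Bigl(\frac{j\sqrt\mu\,x-j^2\mu/2}\mu\Bigr)
=\frac{x^2}2+\mu\ln\sum_{j\in\mathbb Z}e^{-(j-x/\sqrt\mu)^2/2}.
\]

For the smoothing function \eqref{ripple}, the difference $\delta_k=x_z^{\eps_k}-x_z$ satisfies
\[
\bigl\|\delta_k''+c\,b\,\lambda_k^{-1}\cos(\lambda_k\vartheta_k(x_z))\nabla\vartheta_k(x_z)\bigr\|\le2\omega^2b\,\|\delta_k\|.
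\]
Integrating twice, we find $c_1>0$ such that, for all $k$ and all $s\in[0,S]$,
\begin{equation}\label{lower}
\max_{[0,S]}\|\delta_k\|\ge\frac{c_1}{\lambda_k}
\Bigl\|\int_0^s(s-\tau)\,b(\tau)\cos\bigl(\lambda_k\vartheta_k(x_z(\tau))\bigr)\nabla\vartheta_k(x_z(\tau))\,d\tau\Bigr\|.
\end{equation}
We also note that, for $\theta\in\{0,\pm\pi/4\}$, the periodic function $|\cos(y+\theta)|+|\cos(Qy+\theta)|$ has no zero. Indeed, if its first term vanishes, then $Qy\in\pi\mathbb Z$. Hence there is $c_2>0$ with
\begin{equation}\label{cos}
|\cos(\lambda_ky+\theta)|+|\cos(\lambda_{k+1}y+\theta)|\ge c_2\qquad\text{for all }y\in\R\text{ and }k\ge1.
\end{equation}

\begin{example}[The exponent $3/4$ is optimal]\label{ex1}
Let $n\ge1$ and $\vartheta_k(x)=x_1$. For every $z=(x_0,v_0)$ with $\langle v_0,\mathbf e_1\rangle\ne0$,
\begin{equation}\label{sharp}
\liminf_{\eps\downarrow0}\eps^{-3/4}D(\eps,z)>0.
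\end{equation}
\end{example}
\begin{proof}
The first coordinate $q$ of $x_z$ solves $q''+\omega^2bq=0$ with $q'(0)\ne0$. Since $b\ge1$ and $S=4\pi/\omega$, Sturm's comparison theorem gives two zeros of $q$ in $(0,S)$. Thus $q'$ has a first zero $s_*\in(0,S)$, and $q''(s_*)\ne0$ because $q$ is not identically zero. Fix $s\in(s_*,S)$ such that $s_*$ is the only zero of $q'$ in $[0,s]$. The method of stationary phase gives
\[
\int_0^s(s-\tau)b(\tau)\cos(\lambda q(\tau))\,d\tau
=(s-s_*)b(s_*)\sqrt{\frac{2\pi}{\lambda|q''(s_*)|}}\,\cos\Bigl(\lambda q(s_*)\pm\frac\pi4\Bigr)+O(\lambda^{-1}),
\]
where the sign is that of $q''(s_*)$. By \eqref{lower} and \eqref{cos}, there is $c(z)>0$ such that for large $k$
\[
D(\eps_k,z)\ge\max\bigl\{\max\|\delta_k\|,\ \max\|\delta_{k+1}\|\bigr\}\ge c(z)\lambda_k^{-3/2}=c(z)\eps_k^{3/4}.
\]
Since $D(\cdot,z)$ is nondecreasing and $\eps_{k-1}=Q^2\eps_k$, this proves \eqref{sharp}.
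\end{proof}

By Fatou's lemma, the bound in Theorem \ref{main}(i) cannot be improved to $o(\eps^{3/4})$. The exponent in Theorem \ref{main}(ii) cannot be increased either. To obtain a nonsmooth example, add $|x_{n+1}|$ to $f$ and $(x_{n+1}^2+\mu^2)^{1/2}$ to $\tf$. The first coordinate of the trajectories is unchanged.

\begin{example}[No improvement from rest, or without inertia]\label{ex2}
Let $n\ge2$. Take $\vartheta_k=\vartheta\in C_c^\infty(\R^n)$ with $\vartheta(x)=x_2/x_1$ on the open ball $\Omega=\{\|x-\mathbf e_1\|<1/2\}$. For every $x_0\in\Omega$ and $z=(x_0,0)$,
\begin{equation}\label{half}
\liminf_{\eps\downarrow0}\eps^{-1/2}D(\eps,z)>0.
\end{equation}
The same lower bound holds for the gradient flow started at any $x_0\in\Omega$. In particular, the order in \eqref{first} is attained on an open set of starting points.
\end{example}
\begin{proof}
The trajectory $x_z$ moves along the line through $0$ and $x_0$, and stays in $\Omega$ on some interval $[0,s]$ with $s>0$. On this interval $\vartheta(x_z)=\vartheta(x_0)$ and $\partial_2\vartheta(x_z)\ge2/3$. So \eqref{lower} gives
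\[
\max\|\delta_k\|\ge c(z)\lambda_k^{-1}|\cos(\lambda_k\vartheta(x_0))|,
\]
and \eqref{half} follows from \eqref{cos} as before. The gradient flow of $f$ moves along the same line, and the argument applies to it with one integration in place of two.
\end{proof}

\begin{example}[No improvement in infinite dimension]\label{ex3}
Let $\mathbb P$ be any Borel probability measure on $\ell^2\times\ell^2$. There is a smoothing function of the form \eqref{ripple} for which \eqref{half} holds at $\mathbb P$-almost every $z$.
\end{example}
\begin{proof}
The coordinates of $z=(x_0,v_0)$ tend to zero, so we can choose indices $i_k$ with
\[
\mathbb P\bigl(|\langle x_0,\mathbf e_{i_k}\rangle|+|\langle v_0,\mathbf e_{i_k}\rangle|>\lambda_k^{-2}\bigr)\le2^{-k}.
\]
Take $\vartheta_k(x)=\langle x,\mathbf e_{i_k}\rangle$. All coordinates of $x_z$ solve the same linear equation. By the Borel--Cantelli lemma, $\lambda_k\vartheta_k(x_z)\to0$ uniformly on $[0,S]$ for $\mathbb P$-almost every $z$. Then \eqref{lower} with $s=S$ gives $\liminf_k\lambda_k\max\|\delta_k\|>0$, which implies \eqref{half}.
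\end{proof}

\section{Conclusions}
We determined the exponent with which the dynamic algorithm of Qu and Bian approximates the nonsmooth inertial dynamic. Over all convex functions on $\R^n$ and all their smoothing functions, the exponent for almost every initial position and velocity is exactly $3/4$, whereas it is $1/2$ for the gradient flow. The gain comes from velocity averaging, which we showed to hold with half a derivative for an arbitrary convex potential. It persists under small perturbations. It can fail on an open set of starting points when the initial velocity is zero, and it has no analogue for any probability distribution of initial data in $\ell^2$.

Our constants depend on the time horizon, and we claim no rate that is uniform on $[t_0,\infty)$. We also do not know the smallest logarithmic factor that is admissible in Theorem \ref{main}(ii).

\end{document}
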